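\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\vis}{\mathrm{vis}}

\title{\bf Near-Optimal Touch Based Localization\\
over Continuous Poses and Motions, for Every Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that is unsure where an object lies can find out by touching it.
Choosing the touches is a planning problem whose states, actions and
observations are all continuous. Existing efficient methods with guarantees
first replace the poses and motions by finite lists, and both their running time
and their approximation ratio grow as the lists are refined. We give a guarantee
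for the continuous problem itself. For a stationary polyhedral object and a noisy
contact sensor, we construct one policy that, with $O(k\log^3(Nk))$ touches,
comes within any fixed error of \emph{every} adaptive policy that uses $k$
touches, on \emph{every} task. Here $N$ measures the size of the meshes. The
policy is not told the task, and its competitor may generate new motions from
its current belief. The number of touches is independent of the sensor's
resolution, and the running time is polynomial in the number of \emph{bits} of
resolution. The tradeoff between touches and error is optimal up to logarithmic
factors among policies that do not know the task. Greedy information gain
satisfies no such bound.
\end{abstract}

\section{Introduction}

Turning a door handle or pressing a small button needs a better pose estimate
than a camera usually supplies. A common remedy is a sequence of \emph{guarded
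moves}, in which the hand advances until it feels contact and the stopping time
is used to update a belief over poses~\cite{hsiao,petrovskaya,javdani}.

The best such sequence solves a Partially Observable Markov Decision Process
(POMDP). Finite POMDPs are already PSPACE-hard~\cite{pt}, and the sampling
methods that cope with very large state spaces take time exponential in the
horizon~\cite{kmn}. Javdani, Klingensmith, Bagnell, Pollard and
Srinivasa~\cite{javdani} obtained an efficient method through adaptive
submodularity. They sample a set of poses, fix a set of moves, and greedily
prune probability mass.

Their guarantee leaves three gaps. First, it concerns the sampled poses. With
$n$ particles the ratio is of order at least $\ln n$, and resolving $d$ pose
coordinates to accuracy $\sigma$ takes about $\sigma^{-d}$ particles. Second,
the competitor is confined to the fixed moves. A policy that designs each move
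from its current belief, as in~\cite{hsiao}, is not covered, and the authors
list this among the assumptions that submodularity forces on them. Third,
pruned mass is a surrogate for success at a task. Their paper closes by
suggesting that a policy which optimizes for the task could be faster.

We close all three gaps with one policy. It works with continuous poses and
competes against all adaptive policies over a continuum of guarded moves. It
matches each of them on each task at a polylogarithmic overhead, so knowing the
task can save no more than that factor at any fixed accuracy. Making the sensor
a million times finer leaves the overhead unchanged and adds about twenty bits
to the input. To our knowledge this is the first polynomial-time approximation
guarantee for the continuous problem.

The policy alternates between offline planning and replanning. We first show how
to plan a batch of $r$ touches after which the outcome of any one move, executed
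or not, can be predicted with error about $1/r$. We then run batches of sizes
$1,2,1,4,1,2,1,8,\dots$ The short batches keep up with a competitor's reactions
to new observations, and the long ones correct the errors that the short ones
leave behind. The main step of the analysis shows that predicting each single
move in this way is enough to simulate every adaptive policy. All the planning
reduces to sampling, which we show can be done in polynomial time.

\section{Related Work}

The bound of Javdani et al.~\cite{javdani} rests on the adaptive submodular cover
theorem of Golovin and Krause~\cite{gk}. The original average-case proof of that
theorem had an error. Al-Thani, Cui and Nagarajan~\cite{acn} give the history and
restore a logarithmic ratio. For noiseless identification among $n$ listed
hypotheses, the best general ratio is $\Theta(\log n)$ unless
P${}={}$NP~\cite{gnr,zn}. Arkin et al.~\cite{arkin} obtain a logarithmic ratio
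for probing a finite set of geometric models.

For noisy tests, Chen et al.~\cite{chkk,chk} and Gan, Jia and Li~\cite{gjl} give
ratios that grow with $\log n$ and with a noise or separation parameter. Nearby
poses produce nearly identical readings, so these bounds degenerate under
refinement. Task-driven selection was studied as decision region
determination~\cite{hec,nkn}, again for listed hypotheses and tests. Price and
Zhou~\cite{pz} compete with the optimal agnostic active learner. Their overhead
is the logarithm of a covering number, which grows with the desired accuracy,
and their running time is polynomial in the number of hypotheses.

The closest precedent in spirit is nonadaptive. Br\"onnimann and
Goodrich~\cite{bg} use reweighting to replace the $\log n$ of set cover by a
factor that depends only on the VC dimension and on the logarithm of the
optimum.

We borrow several ideas. A batch that controls the worst prediction error is a
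nonlinear relative of G-optimal design~\cite{kw}. We find it by multiplicative
weights~\cite{fs}, and Moran and Yehudayoff~\cite{my} also combine a learning
bound with a minimax argument. Comparing two posterior samples is the idea of
query by committee~\cite{qbc}. Bounding a learning curve by an entropy follows
Haussler, Kearns and Schapire~\cite{hks}. Our schedule resembles universal
restarts~\cite{lsz} and strongly adaptive online learning~\cite{dgs}. The first
step of Lemma~\ref{lem:belief} is a form of Jayram's subadditivity inequality
for Hellinger distance~\cite{jayram}.

\section{Problem Formulation}

The object has an unknown pose $\phi\in[0,1]^d$, drawn from a prior $p$. An
action $a\in\A=[0,1]^{d'}$ lists the parameters of a guarded move, such as its
start pose, direction and length. The arm executes $b=a+u$, where $u$ is uniform
on $[-\rho,\rho]^{d'}$, and its encoders report $b$. Let $b_\phi$ be the time of
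first contact, with $b_\phi=\infty$ for a miss. The observation is
\[
  o=(b,\;b_\phi+\xi).
\]
We call $b_\phi+\xi$ the \emph{reading}. The noise $\xi$ is either uniform on
$[-\sigma,\sigma]$ or Gaussian with mean zero and variance $\sigma^2$,
corresponding to the two weighting functions in~\cite{javdani}. Every touch has
independent $u$ and $\xi$. We write $P_{a,\phi}$ for the density of $o$, with
respect to Lebesgue measure together with an atom at the reading $\infty$.

\subsection{Tasks and Policies}

A \emph{task} is a set of decisions and a loss $\ell(\phi,\cdot)\in[0,1]$. For
instance, a decision may be a pose estimate or a grasp, with loss $1$ when it
fails. A policy $\pi$ chooses actions adaptively, stops, and makes a decision.
All maps are assumed measurable. Let $\risk_\nu(\pi)$ be the expected loss when
$\phi\sim\nu$, and put $\risk(\pi)=\risk_p(\pi)$. Let $c_{avg}(\pi)$ be the
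expected number of touches under $p$.

The smallest expected loss of an immediate decision under belief $\nu$ is
$\risk^*(\nu)$. A policy is \emph{task-blind} if its touches do not depend on
the task. Its risk on a task is the expectation of $\risk^*$ at its final
belief.

\subsection{Disagreement}

Let $D(P,Q)=1-\int\sqrt{PQ}$ be the squared Hellinger distance. It is convex in
each argument, and $\sqrt D$ is a metric. It is at most the total variation
distance and at most half the Kullback--Leibler divergence. Let $h(x,x')$ be
the value of $D$ between the readings $x+\xi$ and $x'+\xi$. For finite $x,x'$ it
is $\min(1,|x-x'|/2\sigma)$ under uniform noise and
$1-\exp(-(x-x')^2/8\sigma^2)$ under Gaussian noise. Also $h(x,\infty)=1$ and
$h(\infty,\infty)=0$.

The \emph{disagreement} of belief $\nu$ on action $a$ is
\begin{equation}\label{eq:e}
 e_\nu(a)=\E\,D(P_{a,\phi},P_{a,\phi'})
 =\E\,h\big((a+u)_\phi,(a+u)_{\phi'}\big)
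 =1-\Big\|\int\!\sqrt{P_{a,\phi}}\;\nu(d\phi)\Big\|_2^2,
\end{equation}
where $\phi,\phi'\sim\nu$ are independent. The last expression is concave in
$\nu$. Hence further observations never increase disagreement in expectation.

\section{Application to Touch Localization}

\subsection{Assumptions}\label{sec:assume}

As in~\cite{javdani}, touching does not move the object. Our assumption on the
geometry is the following.

\medskip\noindent\textbf{Algebraic contact.} We are given $N\ge2$ polynomials of
bounded degree in $(\phi,b,\theta)$ whose signs determine whether $b_\phi$ is
less than, equal to, or greater than the real number $\theta$. Contact times can
be evaluated in polynomial time, and the finite ones lie in $[0,2^B]$.
\medskip

This holds for a polyhedral hand moving in a straight line toward a polyhedral
object. Parametrize each rotation angle by the tangent of its quarter, so that
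all vertices are rational functions of $\phi$, $b$ and time. The statement that
two given triangles meet before time $\theta$, or by time $\theta$, is then a
first-order formula of bounded size. Quantifier elimination~\cite{bpr} turns it
into sign conditions on $O(1)$ polynomials of bounded degree. So $N$ is at most
a constant times the number of pairs of triangles. The assumption also covers
range sensors, and $\phi$ may include joint angles or calibration errors.

The remaining assumptions concern only the running time. We require
$2^{-B}\le\sigma,\rho\le1$. The perturbation $u$ serves only to exclude moves
that need infinite precision, and it may be exponentially small. Call a function
$w$ from a unit cube to $[0,1]$ a \emph{step function} if it can be evaluated in
polynomial time and comes with a list of nonzero polynomials of bounded degree,
such that $w$ is constant on each connected component of the complement of their
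zero sets. We require $p$ to be proportional to a step function with at most $N$
polynomials and integral at least $2^{-B}$. Uniform priors on boxes and
histograms are examples. Time is measured on the real RAM of computational
geometry, with uniform random reals, elementary functions, and roots of
polynomials of bounded degree.

\subsection{Planning One Batch}

Given a belief $\nu$ and a size $r$, we want a batch that leaves little
disagreement on every action. We try a batch in simulation, draw two poses that
it fails to tell apart, and give more weight to the moves that would have
separated them.

\medskip\noindent\textbf{Procedure} $\textsc{Batch}(\nu,r)$. Let
$n=\lceil r^2d'\ln(2d'r/\rho)\rceil$. For $i=1,\dots,n$:
\begin{enumerate}
\item Let $\Lambda_i$ be the distribution on $\A$ with density proportional to
$\exp\big(\frac1r\sum_{j<i}g_j(a)\big)$. Draw a list $A_i$ of $r$ independent
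actions from $\Lambda_i$.
\item Draw $\phi_i\sim\nu$ and simulate $A_i$ on $\phi_i$. Draw $\phi_i'$ from
$\nu$ conditioned on the simulated observations.
\item Draw a fresh perturbation $u_i$. Define the function $g_i(a)$ to be
$h\big((a+u_i)_{\phi_i},(a+u_i)_{\phi_i'}\big)$ rounded down to a multiple of
$1/r$.
\end{enumerate}
Return one of $A_1,\dots,A_n$ uniformly at random.

\subsection{Scheduling the Batches}

Given a budget of $T\ge2$ touches, let $S$ be the largest power of two with
$S(1+\frac12\log_2S)\le T$. The policy $\pi_T$ starts from $\nu_0=p$. In round
$s=1,\dots,S$ it executes $\textsc{Batch}(\nu_{s-1},r_s)$, where $r_s$ is the
largest power of two dividing $s$. The resulting belief is $\nu_s$. The number
of touches is $\sum_sr_s=S(1+\frac12\log_2S)\le T$. Our main result follows.

\begin{theorem}\label{thm:main}
The task-blind policy $\pi_T$ makes at most $T$ touches. For every prior, every
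task, every $k\ge1$ and every policy $\pi$ with $c_{avg}(\pi)\le k$,
\[
 \sqrt{\risk(\pi_T)}\;\le\;\sqrt{\risk(\pi)}
 +C\sqrt{\frac{k\,d\,\ln(NT)\,\ln^2T}{T}},
\]
where $C$ depends only on the degree bound. For fixed $d$ and $d'$, under the
assumptions of Section~\ref{sec:assume}, a policy with this guarantee runs in
time polynomial in $N$, $T$ and $B$.
\end{theorem}

\begin{proof}
We show that the total disagreement left on any one action, summed over all
rounds after any stopping time, is polylogarithmic. We then show that this lets
us simulate $\pi$ from our own belief. The details, and the implementation, are
in the Appendix.
\end{proof}

In particular, $T=O\big(\delta^{-2}kd\log^3(Nkd/\delta)\big)$ touches give
$\risk(\pi_T)\le\risk(\pi)+\delta$. With $\delta^{-1}$ in place of $\delta^{-2}$
we get $\risk(\pi_T)\le2\,\risk(\pi)+\delta$. These bounds do not involve
$\sigma$, $\rho$, $d'$, the prior, or the tolerance that the task demands. The
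implementation can also sample the final belief, so decisions can be compared by
their sample losses. Appendix~\ref{app:cost} extends the theorem to the costs
of~\cite{javdani}, where a move is charged a fixed overhead plus its duration.

\section{Examples and Limits}

\noindent\textbf{Greedy selection has no resolution-free bound.}
Let the pose $(x,y)$ be uniform on $[0,1]^2$. Lowering the palm with its edge at
$b$ makes contact exactly when $x\le b$. One other move makes contact exactly
when $y\le1/4$. All contacts occur at the same time, so only hit or miss is
informative. The task is to decide whether $y\le1/4$, which takes one touch.
Information gain prefers the more even split. While the interval containing $x$
is longer than $8\rho$, it aims at the midpoint and obtains a split no worse
than $3:5$. It therefore spends $\Omega(\log(1/\rho))$ touches before it learns
anything about $y$. The policy $\pi_T$ knows no more about the task, but reaches
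any fixed error in a number of touches independent of $\rho$.

\medskip\noindent\textbf{The rate $k/T$ is necessary.}
When $\risk(\pi)$ is negligible, Theorem~\ref{thm:main} gives risk $k/T$ up to
logarithmic factors for fixed $d$. No task-blind policy does better, whatever
its running time.

\begin{theorem}
For all integers $1\le k\le T$ and every $\rho>0$, there is an instance with
$d=d'=1$ and $N=O(1)$ with the following property. Every task-blind policy with
$T$ touches has risk at least $k/(10T)$ on some task for which $k$ touches
achieve risk at most $2k\rho$.
\end{theorem}

\begin{proof}
Let $\phi$ be uniform on $[0,1]$. Let $b_\phi=1$ if $|\phi-b|\le1/(16T)$, and
$b_\phi=\infty$ otherwise. Divide $[0,1]$ into $8T$ equal cells. A task names
$k$ cells and asks whether $\phi$ lies in one of them. Touching their centers
errs with probability at most $2k\rho$.

Fix the coins and perturbations of a task-blind policy. The poses on which all
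its touches miss form a set $U$ of measure at least $7/8$, and they all produce
the same history. The named cells have measure at most $1/8$. So the best answer
on this history is ``no'', and it is wrong on the part of $U$ inside those
cells. For $k$ random cells this part has expected measure at least
$\frac78\cdot\frac{k}{8T}\ge\frac{k}{10T}$. Averaging over the coins and
perturbations, some task has at least this risk.
\end{proof}

\section{Conclusion and Future Work}

Touch localization of a stationary object can be solved to within a
polylogarithmic factor in polynomial time, without a fixed set of poses, a fixed
set of moves, or knowledge of the task. Low dimension is what makes this
possible: it lets a few touches predict the outcomes of all the others.

The result is theoretical. The exponent in the running time of our sampler grows
quickly with $d$ and $d'$, and we have not run experiments. A practical version
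would need a faster sampler, and the bound on touches holds for any sufficiently
accurate one. We do not know how many of the three logarithms are needed. Nor do
we treat objects that move when touched, or travel costs that depend on the
previous move.

\begin{thebibliography}{99}\small
\bibitem{hsiao} K. Hsiao, T. Lozano-P\'erez, and L. P. Kaelbling, ``Robust
belief-based execution of manipulation programs,'' in \emph{WAFR}, 2008.
\bibitem{petrovskaya} A. Petrovskaya and O. Khatib, ``Global localization of
objects via touch,'' \emph{IEEE Trans. Robotics}, 2011.
\bibitem{javdani} S. Javdani, M. Klingensmith, J. A. Bagnell, N. S. Pollard, and
S. S. Srinivasa, ``Efficient touch based localization through submodularity,''
arXiv:1208.6067, 2012.
\bibitem{pt} C. Papadimitriou and J. Tsitsiklis, ``The complexity of Markov
decision processes,'' \emph{Math. Oper. Res.}, 1987.
\bibitem{kmn} M. Kearns, Y. Mansour, and A. Ng, ``A sparse sampling algorithm for
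near-optimal planning in large Markov decision processes,'' \emph{Machine
Learning}, 2002.
\bibitem{gk} D. Golovin and A. Krause, ``Adaptive submodularity: Theory and
applications in active learning and stochastic optimization,'' \emph{JAIR}, 2011.
\bibitem{acn} H. Al-Thani, Y. Cui, and V. Nagarajan, ``Minimum cost adaptive
submodular cover,'' arXiv:2208.08351.
\bibitem{gnr} A. Gupta, V. Nagarajan, and R. Ravi, ``Approximation algorithms for
optimal decision trees and adaptive TSP problems,'' arXiv:1003.0722.
\bibitem{zn} Z. Zhuo and V. Nagarajan, ``A simple approximation algorithm for
optimal decision tree,'' arXiv:2505.15641.
\bibitem{arkin} E. Arkin, H. Meijer, J. Mitchell, D. Rappaport, and S. Skiena,
``Decision trees for geometric models,'' \emph{Int. J. Comput. Geom. Appl.}, 1998.
\bibitem{chkk} Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause, ``Sequential
information maximization: When is greedy near-optimal?'' in \emph{COLT}, 2015.
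\bibitem{chk} Y. Chen, S. H. Hassani, and A. Krause, ``Near-optimal Bayesian
active learning with correlated and noisy tests,'' arXiv:1605.07334.
\bibitem{gjl} K. Gan, S. Jia, and A. Li, ``Greedy approximation algorithms for
active sequential hypothesis testing,'' in \emph{NeurIPS}, 2021.
\bibitem{hec} S. Javdani, Y. Chen, A. Karbasi, A. Krause, J. A. Bagnell, and
S. Srinivasa, ``Near optimal Bayesian active learning for decision making,'' in
\emph{AISTATS}, 2014.
\bibitem{nkn} F. Navidi, P. Kambadur, and V. Nagarajan, ``Adaptive submodular
ranking and routing,'' arXiv:1606.01530.
\bibitem{pz} E. Price and Y. Zhou, ``A competitive algorithm for agnostic active
learning,'' in \emph{NeurIPS}, 2023.
\bibitem{bg} H. Br\"onnimann and M. Goodrich, ``Almost optimal set covers in
finite VC-dimension,'' \emph{Discrete Comput. Geom.}, 1995.
\bibitem{kw} J. Kiefer and J. Wolfowitz, ``The equivalence of two extremum
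problems,'' \emph{Canad. J. Math.}, 1960.
\bibitem{fs} Y. Freund and R. Schapire, ``Adaptive game playing using
multiplicative weights,'' \emph{Games Econ. Behav.}, 1999.
\bibitem{my} S. Moran and A. Yehudayoff, ``Sample compression schemes for VC
classes,'' \emph{JACM}, 2016.
\bibitem{qbc} H. S. Seung, M. Opper, and H. Sompolinsky, ``Query by committee,''
in \emph{COLT}, 1992.
\bibitem{hks} D. Haussler, M. Kearns, and R. Schapire, ``Bounds on the sample
complexity of Bayesian learning using information theory and the VC dimension,''
\emph{Machine Learning}, 1994.
\bibitem{lsz} M. Luby, A. Sinclair, and D. Zuckerman, ``Optimal speedup of Las
Vegas algorithms,'' \emph{Inform. Process. Lett.}, 1993.
\bibitem{dgs} A. Daniely, A. Gonen, and S. Shalev-Shwartz, ``Strongly adaptive
online learning,'' in \emph{ICML}, 2015.
\bibitem{jayram} T. S. Jayram, ``Hellinger strikes back: A note on the
multi-party information complexity of AND,'' in \emph{RANDOM}, 2009.
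\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real
Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{warren} H. Warren, ``Lower bounds for approximation by nonlinear
manifolds,'' \emph{Trans. AMS}, 1968.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth,
``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{JACM}, 1989.
\bibitem{collins} G. Collins, ``Quantifier elimination for real closed fields by
cylindrical algebraic decomposition,'' in \emph{Automata Theory and Formal
Languages}, 1975.
\end{thebibliography}

\appendix
\section{Appendix}

We prove Theorem~\ref{thm:main} by predicting first a random move, then every
move, and then every policy. Until Appendix~\ref{app:time} all random draws are
exact.

\subsection{Predicting a Random Move}

We use two published facts. First, $M$ real polynomials of bounded degree in $d$
variables have at most $(O(M))^d$ sign patterns~\cite{warren,bpr}. By algebraic
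contact,
\begin{equation}\label{eq:patterns}
 \text{$M$ comparisons of contact times with thresholds have at most
 $(O(NM))^d$ joint outcomes}
\end{equation}
as the pose varies. Second, suppose a family of sets has at most $\Pi$ traces on
any $2r$ points. Then the probability that $r$ independent samples miss some
member of measure greater than $\epsilon$ is at most
$2\Pi\,2^{-\epsilon r/2}$~\cite{behw}.

\begin{lemma}\label{lem:random}
Let $b_0,\dots,b_r$ be i.i.d.\ executed moves, independent of $\phi\sim\nu$. Draw
$\phi'$ from the belief after observing the moves $b_1,\dots,b_r$ and their
readings. Then
$\E\,h\big((b_0)_\phi,(b_0)_{\phi'}\big)=O\big(d\ln(Nr)/r\big)$.
\end{lemma}

\begin{proof}
Let $F_\phi$ be the law of $(b_0)_\phi+\xi$. It suffices to build, from the
observations, $b_0$ and independent coins, a prediction $\hat F$ with
$\E\,D(F_\phi,\hat F)=O(d\ln(Nr)/r)$. Indeed, $(\phi',b_0,\hat F)$ has the same
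law as $(\phi,b_0,\hat F)$, so the triangle inequality gives
$\E\,D(F_\phi,F_{\phi'})\le4\,\E\,D(F_\phi,\hat F)$.

One reading can carry arbitrarily much information as $\sigma\to0$. We therefore
predict its coarse and fine parts separately. Put $K=r^2$ and draw independent
shifts $\theta_0,\dots,\theta_r$ uniformly from $[0,K\sigma)$. Let $Z_i$ be the
bin containing $(b_i)_\phi$ in the grid $\theta_i+K\sigma\mathbb Z$, where
$\infty$ has a bin of its own. Let $Y_i$ be $(b_i)_\phi$ rounded down to the grid
$\theta_i+(\sigma/K)\mathbb Z$, and let $X_i=Y_i+\xi_i$.

The real reading of $b_i$ falls outside $Z_i$ with probability at most
$\E|\xi|/(K\sigma)\le1/K$. Given $\phi$, $b_i$ and $\theta_i$, its law is within
total variation $1/K$ of the law of $X_i$. So, at a total cost of $2r/K=2/r$, we
may assume that the predictor sees $(Z_i,X_i)$ for $1\le i\le r$.

\emph{Coarse part.} Guess $Z_0$ using any pose consistent with $Z_1,\dots,Z_r$.
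For fixed $\phi$, each pose defines the set of pairs $(b,\theta)$ on which its
bin differs from that of $\phi$. By \eqref{eq:patterns}, these sets have
$(O(Nr))^d$ traces on $2r$ points. By the second fact, the guess is wrong with
probability $O(d\ln(Nr)/r)$.

\emph{Fine part.} Let $J$ consist of all the moves, shifts and bins, including
those of index $0$. Let $F^*$ be the law of $X_0$ given $J$ and $X_1,\dots,X_r$.
We take $\hat F$ to be $F^*$ evaluated at the guessed $Z_0$. Given $J$, the
vector $Y$ is determined by $(r+1)K^2$ comparisons, so \eqref{eq:patterns} gives
the entropy bound $H(Y\mid J)=O(d\ln(Nr))$. The $X_i$ are independent given $Y$
and $J$. Hence their mutual informations satisfy
\[
 \sum_{i=0}^r I(Y;X_i\mid X_{-i},J)\le\sum_{i=0}^r I(Y;X_i\mid X_{<i},J)
 =I(Y;X\mid J)\le H(Y\mid J).
\]
The terms on the left are equal by symmetry. The term $i=0$ is the expected
Kullback--Leibler divergence between the law of $X_0$ given $Y_0$ and $F^*$. The
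former law is within total variation $1/K$ of $F_\phi$. Thus
$\E\,D(F_\phi,F^*)=O(d\ln(Nr)/r)$. Since $\hat F=F^*$ when the guess is right,
and $D\le1$ always, the lemma follows.
\end{proof}

\subsection{Predicting Every Move}

\begin{lemma}\label{lem:batch}
There is $L=O(d\ln(NT))$ such that, for every $\nu$, $r\le T$ and $a\in\A$, the
belief $\nu'$ after executing $\textsc{Batch}(\nu,r)$ satisfies
$\E\,e_{\nu'}(a)\le L/r$.
\end{lemma}

\begin{proof}
Let $U\subseteq\A$ be a cube of side $\rho/(2d'r)$ containing $a$, and let
$\bar g_i$ be the average of $g_i$ over $U$. Put
$\Psi_i=\ln\int_\A\exp(\frac1r\sum_{j\le i}g_j)$, so that $\Psi_0=0$. The
inequality $e^x\le1+x+x^2$ on $[0,1]$ and Jensen's inequality give
\[
 \Psi_i-\Psi_{i-1}\le\frac1r\int g_i\,d\Lambda_i+\frac1{r^2},
 \qquad
 \Psi_n\ge\ln\mathrm{vol}(U)+\frac1r\sum_i\bar g_i .
\]
By the choice of $n$,
\[
 \frac1n\sum_i\bar g_i\le\frac1n\sum_i\int g_i\,d\Lambda_i+\frac2r .
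\]
Take expectations. By Lemma~\ref{lem:random}, applied given $\Lambda_i$, the
right side becomes $O(d\ln(Nr)/r)$. Given the simulated observations, $\phi_i$
and $\phi_i'$ are independent draws from the simulated belief. So, by
\eqref{eq:e}, the left side becomes at least the average of $\E\,e_{\nu'}$ over
$U$, less $1/r$ for rounding. Finally, for $a'\in U$ the executed moves $a+u$
and $a'+u$ are within total variation $1/r$, so
$|e_{\nu'}(a)-e_{\nu'}(a')|\le1/r$.
\end{proof}

Let $\mathcal F_s$ be the history of $\pi_T$ through round $s$, including its
coins. Write $e_s=e_{\nu_s}$ and $R=1+2L(1+\ln S)$.

\begin{lemma}\label{lem:schedule}
For every action $a$ and every stopping time $\tau$,
\[
 \E\sum_{s=\tau}^Se_s(a)\le R\;\Prob[\tau\le S].
\]
\end{lemma}

\begin{proof}
For $t<s\le S$, choose $j$ with $2^j\le s-t<2^{j+1}$. Some round in $(t,s]$ is a
multiple of $2^j$, and its batch has size at least $2^j$. Disagreement is a
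supermartingale by \eqref{eq:e}. Hence Lemma~\ref{lem:batch} gives
$\E[e_s(a)\mid\mathcal F_t]\le2L/(s-t)$. Sum over $s$ on the event $\tau=t$,
using $e_t(a)\le1$, and then sum over $t$.
\end{proof}

\subsection{Proving the Bound}

Fix a task and a deterministic policy $\pi$ with a bounded number of touches.
Let $y$ range over the sequences of observations after which $\pi$ touches again,
including the empty sequence. Let $a(y)$ be its next action, and let $W_y(\phi)$
be the density of $y$ under pose $\phi$. The symbol $\int dy$ includes a sum
over lengths, so that
\begin{equation}\label{eq:length}
 \int dy\int W_y(\phi)\,p(d\phi)=c_{avg}(\pi).
\end{equation}

The actions of $\pi$ are correlated with the true pose, so
Lemma~\ref{lem:schedule} does not apply to them directly. We will count an action
only when our belief roughly agrees with the truth about how likely $\pi$ is to
reach it. Set $\vis_\nu(\phi,y)=1$ if
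\[
 \nu\big\{\phi':\;W_y(\phi)/16\le W_y(\phi')\le16\,W_y(\phi)\big\}\ge\tfrac12,
\]
and $\vis_\nu(\phi,y)=0$ otherwise. The \emph{visible disagreement} is
\[
 V(\nu)=\int dy\;e_\nu(a(y))\int W_y(\phi)\,\vis_\nu(\phi,y)\,\nu(d\phi).
\]
The next two lemmas show that $V$ is small on average and that it controls the
risk.

\begin{lemma}\label{lem:sum}
$\sum_{s=1}^S\E\,V(\nu_s)\le128\,R\,c_{avg}(\pi)$.
\end{lemma}

\begin{proof}
Fix $y$. For $\lambda\in\{2^j:j\in\mathbb Z\}$ let
$E_\lambda=\{\phi:\lambda/16\le W_y(\phi)\le32\lambda\}$. Let $\tau_\lambda$ be
the first $s$ with $\nu_s(E_\lambda)\ge1/2$. Since $\nu_s(E_\lambda)$ is a
martingale, Doob's inequality gives $\Prob[\tau_\lambda\le S]\le2p(E_\lambda)$.

If $W_y(\phi)\in[\lambda,2\lambda)$ and $\vis_{\nu_s}(\phi,y)=1$, then
$s\ge\tau_\lambda$. Therefore
\[
 \int W_y(\phi)\,\vis_{\nu_s}(\phi,y)\,\nu_s(d\phi)
 \le\sum_\lambda2\lambda\,\one[s\ge\tau_\lambda].
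\]
The action $a(y)$ is now fixed. By Lemma~\ref{lem:schedule}, the contribution of
$y$ to $\sum_s\E\,V(\nu_s)$ is at most
\[
 4R\sum_\lambda\lambda\,p(E_\lambda)
 \le4R\int\sum_{\lambda\le16W_y(\phi)}\lambda\;p(d\phi)
 \le128R\int W_y(\phi)\,p(d\phi).
\]
Integrate over $y$ and use \eqref{eq:length}.
\end{proof}

\begin{lemma}\label{lem:belief}
For every belief $\nu$,
$\;\sqrt{\risk^*(\nu)}\le\sqrt{\risk_\nu(\pi)}+44\sqrt{V(\nu)}$.
\end{lemma}

\begin{proof}
Run $\pi$ in simulation, answering each action $a$ with a fresh draw from
$Q_a=\int P_{a,\phi}\,\nu(d\phi)$. The belief $\nu$ is not updated during this
run. Let $x=(o_1,\dots,o_m)$ be the observations and $a_1,\dots,a_m$ the
actions. Independently draw $\phi\sim\nu$. All expectations in this proof refer
to this experiment. Put
\[
 Z=\min\Big(\frac1{64},\ \sum_{i\le m}e_\nu(a_i)\Big),\qquad z=\E Z,\qquad
 M_t=\prod_{i\le t}\frac{P_{a_i,\phi}(o_i)}{Q_{a_i}(o_i)}.
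\]
Let $\tau$ be the largest $t\le m$ with $\sum_{i\le t}e_\nu(a_i)\le1/64$. It is
a stopping time, because $o_1,\dots,o_t$ determine $a_{t+1}$. We have
\begin{equation}\label{eq:Z}
 \sum_{i\le\tau}e_\nu(a_i)\le Z\le\sum_{i\le\min(\tau+1,m)}e_\nu(a_i),
 \qquad \Prob[\tau<m]\le64z .
\end{equation}

\emph{Step 1: the likelihood ratio stays near one.} Call $(\phi,x)$
\emph{regular} if $M_t\in[1/4,4]$ for all $t\le\tau$. Let $\tau'$ be the first
$t\le\tau$ at which this fails, or $\tau$ if there is none. Given $\phi$ and the
first $t<m$ observations, $M_{t+1}$ has mean $M_t$, and $\sqrt{M_{t+1}}$ has mean
$\sqrt{M_t}\,(1-D(P_{a_{t+1},\phi},Q_{a_{t+1}}))$, almost surely. Hence
\begin{align*}
 \E\big(1-\sqrt{M_{\tau'}}\big)^2
 &=2\big(1-\E\sqrt{M_{\tau'}}\big)
 =2\,\E\sum_{t<\tau'}\sqrt{M_t}\;D(P_{a_{t+1},\phi},Q_{a_{t+1}})\\
 &\le4\,\E\sum_{i\le\tau}D(P_{a_i,\phi},Q_{a_i})\le4z.
\end{align*}
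The last inequality uses \eqref{eq:Z}, the independence of $\phi$ and $x$, and
the bound $\E_\phi D(P_{a,\phi},Q_a)\le e_\nu(a)$, which follows from convexity.
An irregular pair has $|1-\sqrt{M_{\tau'}}|\ge1/2$. So irregular pairs have
probability at most $16z$.

\emph{Step 2: the simulated decision is good.} Let $\ell$ be the loss at $\phi$
of the decision that $\pi$ makes on $x$. Since $x$ is independent of $\phi$, we
have $\risk^*(\nu)\le\E\ell$. Changing measure gives
$\E[\ell M_m]\le\risk_\nu(\pi)$. Let $G$ be the event that the pair is regular
and $\tau=m$. Then $\Prob[G^c]\le80z$, and $M_{\tau'}=M_m$ on $G$. Pointwise,
\[
 \sqrt\ell\le\sqrt{\ell M_m}+\big|1-\sqrt{M_{\tau'}}\big|+\one[G^c].
\]
Taking $L^2$ norms,
\[
 \sqrt{\risk^*(\nu)}\le\sqrt{\risk_\nu(\pi)}+2\sqrt z+\sqrt{80z}
 \le\sqrt{\risk_\nu(\pi)}+11\sqrt z .
\]

\emph{Step 3: a constant share of $z$ is visible.} Call $x$ \emph{typical} if the
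poses $\phi'$ for which $(\phi',x)$ is regular have $\nu$-measure at least $1/2$.
By Markov's inequality, $x$ is atypical with probability at most $32z$.

Suppose that $x$ is typical and $(\phi,x)$ is regular. Let $y$ be the prefix of
$x$ of length $t\le\min(\tau,m-1)$. For each $\phi'$ with $(\phi',x)$ regular,
$W_y(\phi')/W_y(\phi)$ is a ratio of two numbers in $[1/4,4]$. Thus
$\vis_\nu(\phi,y)=1$, and also $M_t\ge1/4$. Changing measure and using
\eqref{eq:Z},
\begin{align*}
 V(\nu)&\ge\E\sum_{t<m}M_t\,\vis_\nu(\phi,x_{\le t})\,e_\nu(a_{t+1})
 \ge\tfrac14\,\E\big[Z\,\one[\text{regular and typical}]\big]\\
 &\ge\tfrac18\,\E\big[Z\,\one[\text{typical}]\big]
 \ge\tfrac18\big(z-\tfrac1{64}\cdot32z\big)=\frac z{16}.
\end{align*}
Substituting $z\le16V(\nu)$ into Step 2 proves the lemma.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:main}]
Let $s$ be uniform on $\{1,\dots,S\}$. Beliefs form a martingale, $\risk^*$ is
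concave, and $\risk_\nu(\pi)$ is linear in $\nu$. Therefore
$\risk(\pi_T)\le\E\,\risk^*(\nu_s)$ and $\E\,\risk_{\nu_s}(\pi)=\risk(\pi)$.
Taking $L^2$ norms in Lemma~\ref{lem:belief} and applying Lemma~\ref{lem:sum},
\[
 \sqrt{\risk(\pi_T)}\le\sqrt{\risk(\pi)}+44\sqrt{128\,R\,c_{avg}(\pi)/S}.
\]
Here $R=O(d\ln(NT)\ln T)$ and $S\ge T/(3+\log_2T)$, which gives the stated bound.
If $\pi$ has unbounded length, truncate it and pass to the limit, noting that it
stops almost surely. If $\pi$ is randomized, condition on its coins and apply
Jensen's inequality.
\end{proof}

\subsection{Sampling in Polynomial Time}\label{app:time}

The policy stores each belief as a list of observations. Apart from elementary
operations, it only needs polynomially many draws from beliefs and from the
distributions $\Lambda_i$. These may be concentrated on sets of exponentially
small volume, so neither a grid nor rejection sampling is fast enough.

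We use Collins' projection theorem~\cite{collins,bpr}. Take $M$ nonzero
polynomials of bounded degree in $(y,t)\in\mathbb R^{q-1}\times\mathbb R$, with
$q$ fixed. In polynomial time one can compute $O(M^2)$ nonzero polynomials of
bounded degree in $y$ with the following property. Over each connected component
of the complement of their zero sets, the real roots in $t$ of the given
polynomials form disjoint continuous graphs. Each given polynomial has constant
sign on each graph and on each band that the graphs bound.

\begin{lemma}\label{lem:sample}
Fix $q$. Let $w$ be a step function on $[0,1]^q$ with $M$ polynomials and
$\int w\ge2^{-K}$. We can sample from $w/\int w$ to within total variation
$\epsilon$ in time polynomial in $M$, $K$, $1/\epsilon$ and the time to evaluate
$w$.
\end{lemma}

\begin{proof}
We use induction on $q$. Add $t$ and $t-1$ to the polynomials. For almost every
$y$, their roots cut $[0,1]$ into at most $M'=O(M)$ intervals on which
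$w(y,\cdot)$ is constant. So we can sample $t$ given $y$ exactly. This also
settles $q=1$.

It remains to sample from the marginal $\mu(y)=\int w(y,t)\,dt$, which is a
weighted sum of the lengths of those intervals. Let $\beta=\epsilon/4$. Let
$\Gamma$ consist of $0$ and the numbers $(1-\beta)^j$, $j\ge0$, down to the first
one below $\beta2^{-K}/M'$. This set has polynomial size. Define $\tilde\mu(y)$
by rounding each length down to a member of $\Gamma$. Then
\[
 (1-\beta)\mu(y)-\beta2^{-K}\le\tilde\mu(y)\le\mu(y)\le1 .
\]
So $\int\tilde\mu\ge(1-2\beta)\int\mu\ge2^{-K-1}$, and the two normalized
densities are within total variation $\epsilon/2$.

Apply the projection theorem to all the shifted polynomials $P(y,t+\gamma)$,
where $P$ is in our list and $\gamma\in\Gamma$. Over each resulting component,
each interval sweeps out a connected set on which $w$ is constant. The order of
its lower endpoint and its upper endpoint minus $\gamma$ is also constant, for
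each $\gamma$. Hence its rounded length is constant. So $\tilde\mu$ is a step
function in $q-1$ variables with polynomially many polynomials, and we sample it
recursively with error $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of the running time in Theorem~\ref{thm:main}]
We show that each draw can be made with error $O(\epsilon)$ in time polynomial in
$N$, $T$, $B$ and $1/\epsilon$.

\emph{Actions.} With $b=a+u_i$, the value $g_i(a)$ is determined by which of
$b_{\phi_i}$ and $b_{\phi_i'}$ are finite, and by comparing their difference with
$O(r)$ numbers $\gamma$. For the contact polynomials $P$, project the family
consisting of $P(\phi_i,a+u_i,\theta)$ and $P(\phi_i',a+u_i,\theta-\gamma)$ along
$\theta$, omitting any that vanish identically. Over each component, each contact
time is either always infinite or follows one graph of roots. So the comparisons
are constant, and $g_i$ is a step function. The density of $\Lambda_i$ is then
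proportional to a step function with values in $[e^{-n},1]$, and
Lemma~\ref{lem:sample} applies.

\emph{Poses.} Every belief that we sample, real or simulated, follows $t\le T$
observations. It is proportional to $p(\phi)\prod_{j\le t}f_j(\phi)$, where
$f_j\in[0,1]$ is the likelihood of the $j$th reading. Here we measure readings by
Lebesgue measure divided by $\sigma$, plus a unit atom at $\infty$.

Given the coins and perturbations, the normalizer $\Omega=\int\prod_jf_j\,dp$ is
the joint density of the readings. Let $\kappa=\sqrt{T/\epsilon}$. By Chebyshev's
inequality, with probability at least $1-\epsilon$ all finite readings lie in
$[-\kappa,2^B+\kappa]$. The reading sequences with this property have total
measure at most $(2^{O(B+1)}\kappa)^T$. Hence
$\Prob[\Omega<2^{-K}]\le2\epsilon$ for some $K$ polynomial in $T$, $B$ and
$\ln(1/\epsilon)$.

Suppose $\Omega\ge2^{-K}$. Round each $f_j$ down to a power of $1-\epsilon/T$, or
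to zero where it is below $\epsilon2^{-K}$. This removes at most a $2\epsilon$
fraction of the mass. Each rounded factor is determined by polynomially many
comparisons of one contact time with thresholds. By algebraic contact and the
assumption on $p$, the rounded belief is proportional to a step function with
integral at least $2^{-K-B-1}$. Lemma~\ref{lem:sample} applies again.

Now choose $\epsilon$ inverse polynomial, so that the errors of all draws add up
to at most $1/T$. The implementation can then be coupled to $\pi_T$ so that they
differ with probability at most $1/T$. This adds at most $1/T$ to the risk on
every task, which is absorbed into $C$.
\end{proof}

\subsection{Unequal Costs}\label{app:cost}

Suppose action $a$ costs $c(a)\ge1$, an affine function with coefficients of
magnitude at most $2^B$, such as an overhead plus the duration of the move. Then
Theorem~\ref{thm:main} holds with $k$ bounding the expected cost of $\pi$, and
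with our policy having expected cost at most $T$.

To see this, replace $a$ by a lottery that executes it with probability $1/c(a)$
and otherwise does nothing. We regard doing nothing as a move that always misses.
Each lottery has expected cost $1$. A competitor of expected cost $k$ can repeat
each lottery until it fires, using $k$ lotteries in expectation. So it suffices
to prove the theorem for lotteries.

Lemma~\ref{lem:random} allows any distribution of executed moves. The
disagreement on a lottery is $e_\nu(a)/c(a)$. In $\textsc{Batch}$ we therefore
multiply $g_i(a)$ by $\one[v_ic(a)\le1]$, with $v_i$ uniform on $[0,1]$, which
leaves it a step function. In Lemma~\ref{lem:batch} we shrink the side of $U$ by
a factor $2^{-B}$, so that $1/c$ varies by at most $1/r$ on $U$, and we take
$n=\lceil r^2\ln(1/\mathrm{vol}(U))\rceil$. The rest of the proof is unchanged.

\end{document}
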